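# Calibration Without Recall: The Optimal Power of Audits of Finite-Context Quantile Forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many deployed quantile forecasters read a sliding window of $W$ observations, so the most they can claim is calibration given that window. Betting audits test calibration given a growing history, which an ideal window forecaster can violate. We determine how much power a valid audit of the weaker claim can have when serial dependence is unrestricted. For continuous outcomes and an auditor who sees the data and the issued forecasts, power at level $\gamma$ never exceeds $\gamma\Gamma$, where $\Gamma$ is the largest odds ratio between actual and nominal coverage. This bound holds for any amount of data and is sharp for long windows. A 90% quantile that covers 80% of outcomes cannot be rejected at level 5% with probability above 11.25%. When the window also contains the forecaster's own past hits, we find the optimal power against every i.i.d. alternative at horizon $T$, with an error that vanishes uniformly as $T/W\to\infty$. The optimal skeptic restarts in every window and maximizes expected wealth under an entropy budget. Coverage errors between $1/W$ and $1/\sqrt W$ take exponentially long to detect, and smaller ones cannot be detected at all.

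## 1 Introduction

Backtests of quantile forecasts rest on the fact that the hits of a correct forecaster are independent coin flips (Christoffersen, 1998). Anytime-valid audits turn this fact into a betting game. Antonov, Mukherjee, Pibernik and Choe (2026) index the game by the auditor's information. They show that a coarser auditor keeps validity but may lose power, and that an online learner detects persistent feature-aligned errors with probability one.

This reasoning needs information to accumulate. The models in their experiments, Chronos-2 and Moirai-2, are given only the last 30 to 365 observations. An auditor who remembers past hits therefore knows things that the forecaster does not. Even yesterday's hit depends on an observation that has left the window.

The distinction matters already in Gaussian models. Take a moving average of order one with unit variance and lag-one correlation $\varrho\ne0$. The ideal median forecast from one lag is $\varrho Y_{t-1}$. Its consecutive errors have covariance $\varrho^3$, so its hits are dependent and a skeptic can profit from them. A rejection may thus mean that the model misuses its context, or only that its context is finite.

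We ask whether an audit can establish the first explanation. Our null hypothesis says that the forecast is the true conditional quantile given the forecaster's own context. The auditor has unlimited memory and time. We find that evidence against this null saturates, and we compute where it saturates and how fast.

### 1.1 Related work and contributions

The role of information in forecast evaluation is studied by Holzmann and Eulert (2014) and Strähl and Ziegel (2017). Sequential tests of calibration include Arnold et al. (2023), Casgrain et al. (2024), Wang et al. (2022) and Antonov et al. (2026). All of these tests condition on a filtration.

The closest work on rolling windows is Zhu and Timmermann (2020). They show that the martingale null of Giacomini and White (2006) typically fails for such forecasts, and they give an asymptotic test of equal average accuracy under mixing assumptions. To our knowledge, optimal power for a calibration null without recall has not been determined before. Appendix A credits the techniques that we borrow.

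Our contributions are as follows.

1. **A complete class for nulls without recall.** For any recursively updated memory and finite feature space, every e-variable is dominated by a sum of nonnegative terms that each use the memory at one time. We also obtain an exact formula for optimal power against any alternative (Theorem 2.3).

2. **A sharp ceiling for sliding windows.** Power is at most $\gamma$ times the smaller of an odds ratio and a linear function of $W$. The bound covers dependent alternatives, and neither term can be improved (Theorem 3.1).

3. **The power envelope for windows that contain hits.** One formula gives the optimal power, uniformly over window lengths, feature spaces and i.i.d. alternatives (Theorem 3.2). We derive sharp detection times, show that power-one audits do not exist, and compute the permanent cost of an unknown betting direction.

## 2 Memory-aware anytime audits

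**Hits, bets and audits.** Fix a quantile level $\alpha\in(0,1)$, a test level $\gamma\in(0,1)$ and a window length $W\ge1$. Write
$$n=W+1,\qquad \sigma^2=\alpha(1-\alpha),\qquad a=1/\min\{\alpha,1-\alpha\}.$$
In round $t$, covariates $X_t$ are revealed, a forecast $\hat q_t$ is issued, and an outcome $Y_t$ is observed. The hit is $B_t=\mathbf 1\{Y_t\le\hat q_t\}$, and $Z_t=B_t-\alpha$. A bet $\lambda\in\Lambda_\alpha=[-1/(1-\alpha),1/\alpha]$ multiplies wealth by $1+\lambda Z_t\in[0,a]$. All spaces are standard Borel.

An *audit* is a rejection time $\tau$. It is a stopping time of the auditor's whole record and may use an independent uniform variable $U$. It has *level* $\gamma$ if $P(\tau<\infty)\le\gamma$ for every null law $P$. Fixed-horizon tests are a special case. For a given null, define
$$\mathrm{Pow}_T(Q)=\sup_\tau Q(\tau\le T),\qquad \mathrm{Pow}_\infty(Q)=\sup_\tau Q(\tau<\infty),$$
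where the suprema run over audits of level $\gamma$. An *e-variable* is a nonnegative statistic with mean at most one under every null law.

**Definition 2.1 (Sliding-window null).** Index the data by $t\in\mathbb Z$, and let $K_t=(X_{t-W:t},Y_{t-W:t-1})$ be the context. The null $\mathcal P_0^{\rm slide}$ consists of the laws under which, for every $t$, we have $\hat q_t=g_t(K_t)$ for some measurable $g_t$, and
$$P(Y_t\le\hat q_t\mid K_t)=\alpha\quad\text{a.s.}$$
The auditor sees all data from round $1-W$ onward and all forecasts from round $1$ onward. It does not know the maps $g_t$.

**Memories that contain hits.** A forecaster may also keep track of its own errors. For this case, the record is $O_t=(\phi_t,B_t)$ for $t\ge1$, where $\phi_t\in\mathcal X$ is a feature known before the outcome.

**Definition 2.2 (Memory-indexed null).** A *memory* is a recursion $S_t=f_t(S_{t-1},O_t)$ with fixed maps $f_t$ and constant $S_0$. Put $\mathcal H_{t-1}=\sigma(S_{t-1},\phi_t)$ and
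$$\mathcal P_0(\mathbb H)=\{P:\ P(B_t=1\mid\mathcal H_{t-1})=\alpha\text{ a.s. for all }t\ge1\}.$$
The choice $S_t=O_{1:t}$ gives the *perfect-recall null* $\mathcal P_0^{\rm rec}$. Keeping only the last $W$ records gives the *hit-window null* $\mathcal P_0^{\rm hit}$.

This is the information-indexed null of Antonov et al. (2026), without the requirement that $\mathcal H_t$ increase. By the tower property, $\mathcal P_0^{\rm rec}\subseteq\mathcal P_0(\mathbb H)$. Any forecaster that is ideal for information containing the current feature and its last $W$ records belongs to $\mathcal P_0^{\rm hit}$.

**Evidence adds across time.** Call $\Xi_t=(S_{t-1},\phi_t,B_t)$ the *snapshot* at time $t$. For a finite measure $\nu$ on records of length $T$, let $|\nu|$ be its mass and $\nu_t$ its image under $\Xi_t$.

**Theorem 2.3 (Snapshot principle).** Fix a memory and a horizon $T$.

(a) Let $c>0$. There is $P\in\mathcal P_0(\mathbb H)$ with $\nu\le cP$ if and only if there is $\pi\in\mathcal P_0^{\rm rec}$ with $\nu_t\le c\pi_t$ for all $t\le T$.

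(b) Let $\mathcal X$ be finite. A statistic $E\ge0$ of $O_{1:T}$ is an e-variable for $\mathcal P_0(\mathbb H)$ if and only if $E\le\sum_{t\le T}L_t(\Xi_t)$ for functions $L_t\ge0$ satisfying $\sum_t\mathbb E_\pi L_t(\Xi_t)\le1$ for all $\pi\in\mathcal P_0^{\rm rec}$.

(c) Let $\mathcal X$ be finite. For every law $Q$,
$$\mathrm{Pow}_T(Q)=\min\bigl\{\gamma c+1-|\nu|:\ c\ge0,\ \ 0\le\nu\le Q,\ \ \pi\in\mathcal P_0^{\rm rec},\ \ \nu_t\le c\pi_t\ \ \forall t\le T\bigr\}.$$

What the memory retains is therefore decisive. Suppose it stores cumulative counts of hits and misses for each feature value. Then the wealth $M_t$ of a fixed bet $\lambda(\phi)$ is a function of the snapshot. The sum $\sum_{i\le t}M_i/(i(i+1))$ is valid evidence, and it retains any positive exponential growth rate of $M_t$. Windows behave differently.

## 3 Finite-context power and stopping times

**Sliding windows.** Call an alternative $Q$ *regular* if it satisfies two conditions.

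- For every $T$, the vector $Y_{1-W:T}$ has a Lebesgue density given $X_{1-W:T}$.
- The forecaster works at finite precision. That is, for some integer $k_0\ge0$, the forecast $\hat q_t=g_t(K_t)$ lies in $2^{-k_0}\mathbb Z$ and depends on each outcome $Y_s$ only through $\lceil2^{k_0}Y_s\rceil$.

Let $p_t=Q(B_t=1\mid K_t)$. Let $\Gamma=\Gamma(Q)\in[1,\infty]$ be the smallest number such that
$$\frac1\Gamma\le\frac{p_t/(1-p_t)}{\alpha/(1-\alpha)}\le\Gamma\qquad Q\text{-a.s. for every }t.$$

**Theorem 3.1 (Ceiling for sliding windows).** Consider the null $\mathcal P_0^{\rm slide}$ and a regular $Q$.

(a) Every audit of level $\gamma$ satisfies
$$Q(\tau<\infty)\le\gamma\,\min\{\Gamma,\ 1+n(a-1)\}.\tag{1}$$
Suppose that under $Q$ the data are stationary and geometrically $\beta$-mixing, and $g_t$ does not depend on $t$. Then (1) holds even if the audit has level $\gamma$ only over null laws with these same properties.

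(b) Suppose that the data are i.i.d. and $\hat q_t=g(X_t)$. Then $\mathrm{Pow}_\infty(Q)\to\min\{1,\gamma\Gamma\}$ as $W\to\infty$. If $p_t\equiv p<\alpha$, then for every $W$,
$$\mathrm{Pow}_\infty(Q)\ge\min\Bigl\{1,\ \gamma\Bigl(1+\frac{\alpha-p}{1-\alpha}\sum_{j=0}^{W}(1-p)^j\Bigr)\Bigr\}.\tag{2}$$

The factor multiplying $\gamma$ in (2) equals $\Gamma-(\Gamma-1)(1-p)^n$ when $p>0$. It equals $1+n(a-1)$ when $p=0$ and $\alpha\ge1/2$. Both terms in (1) are therefore sharp. For a median forecast, power never exceeds $\gamma(W+2)$, however wrong the forecast is.

The theorem also applies to existing audits. Consider any rule that eventually detects every constant coverage bias. Letting the bias tend to zero in (1) shows that its worst-case Type-I error over $\mathcal P_0^{\rm slide}$ is one. This does not affect its validity for the perfect-recall null.

The proof of the odds-ratio bound gives the forecaster a one-bit signal, conditional on which the suspect forecast is correct. With probability close to $1/\Gamma$, the signal stays on throughout the audit. The signal is split between remote digits of the oldest and the newest outcome in the window, so it can be read for exactly one round.

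**Windows that contain hits.** From now on the null is $\mathcal P_0^{\rm hit}$. For an i.i.d. law $Q$ of $(\phi_t,B_t)$, let $m(\phi)=Q(B=1\mid\phi)-\alpha$. Define the *entropy cost* of a bet by
$$\mathrm{kl}(\lambda)=\mathrm{KL}\bigl(\mathrm{Bern}(\alpha+\sigma^2\lambda)\,\|\,\mathrm{Bern}(\alpha)\bigr).$$
The best expected gain under a budget $r$ is
$$G_Q(r)=\sup\bigl\{\mathbb E_Q[\lambda(\phi)m(\phi)]:\ \lambda:\mathcal X\to\Lambda_\alpha,\ \ \mathbb E_Q\,\mathrm{kl}(\lambda(\phi))\le r\bigr\}.$$

Let $T=Nn$ with $N\ge3$, and split the rounds into $N$ consecutive blocks of length $n$. Put
$$r=\frac{\log N}{n},\qquad \varepsilon_N=\sqrt{\frac{\log\log N}{\log N}},\qquad \eta=\min\bigl\{1,\ 2\sqrt{1+\log a}\;\varepsilon_N\bigr\}.$$
The *restart audit* with bet $\lambda(\cdot)$ computes
$$L_j=\prod_{t\in\text{block }j}\bigl(1+\lambda(\phi_t)Z_t\bigr).$$
It rejects after the first block $j\le N$ for which $(L_1+\dots+L_j)/N\ge U/\gamma$.

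Within a block, the wealth before round $t$ is $\mathcal H_{t-1}$-measurable, so $\mathbb E_PL_j=1$ under the null. The partial sums are nondecreasing, so the rejection probability is $\mathbb E_P\min\{1,\gamma\sum_jL_j/N\}\le\gamma$.

**Theorem 3.2 (Power envelope).** There is a constant $C$, depending only on $\alpha$ and $\gamma$, with the following properties.

(a) For every $W$, every feature space, every i.i.d. law $Q$ and every $N\ge3$,
$$\left|\ \mathrm{Pow}_{Nn}(Q)-\min\Bigl\{1,\ \gamma\Bigl(1+G_Q\Bigl(\frac{\log N}{n}\Bigr)\Bigr)^{n}\Bigr\}\ \right|\le C\varepsilon_N.\tag{3}$$

(b) Let $Q$ be any law, possibly dependent, and put $m_t=Q(B_t=1\mid O_{<t},\phi_t)-\alpha$. Suppose that a bet $\lambda(\cdot)$ and a number $g\ge0$ satisfy, almost surely for all $t$,
$$\lambda(\phi_t)m_t\ge0,\qquad \mathbb E_Q[\lambda(\phi_t)m_t\mid O_{<t}]\ge g,\qquad \mathbb E_Q[\mathrm{kl}(\lambda(\phi_t))\mid O_{<t}]\le r.$$
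Then the restart audit with bet $(1-\eta)\lambda$ has power at least $\min\{1,\gamma(1+g)^n\}-C\varepsilon_N$.

In (3), wealth compounds for only $n$ rounds. Additional data help by allowing riskier bets, whose rare large payoffs average out over the blocks.

**Corollary 3.3 (Detection time).** Fix a feature law, a bounded function $h$ with $\mathbb Eh(\phi)^2=1$, and a target power $b\in(\gamma,1)$. Let $Q$ be i.i.d. with $m=\epsilon h$, where $n\epsilon\to\infty$ and $n\epsilon^2\to0$. The least $T$ with $\mathrm{Pow}_T(Q)\ge b$ satisfies
$$\log\frac Tn=(1+o(1))\,\frac{\alpha(1-\alpha)\log^2(b/\gamma)}{2n\epsilon^2}.$$

With perfect recall, order $\epsilon^{-2}$ rounds suffice. Here the optimal bet is approximately $\sqrt{2r}\,h/\sigma$, which exceeds the Kelly bet $\epsilon h/\sigma^2$ by a diverging factor.

**Open-ended monitoring.** For an i.i.d. law $Q$ with $p(\phi)=\alpha+m(\phi)$, define
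$$\rho=1+G_Q(\infty)=\mathbb E_Q\max\Bigl\{\frac{p(\phi)}{\alpha},\frac{1-p(\phi)}{1-\alpha}\Bigr\}.$$
For medians, $\rho=1+2\,\mathbb E_Q|m(\phi)|$.

**Proposition 3.4 (Unlimited data).** Let $Q$ be i.i.d.

(a) We have $\mathrm{Pow}_\infty(Q)=\min\{1,\gamma\rho^n\}$. The value is unchanged if level $\gamma$ is required only over stationary, geometrically $\beta$-mixing null laws.

(b) Suppose that $0<p(\phi)<1$ a.s. If $Q(\tau<\infty)=1$, then $P(\tau<\infty)=1$ for some $P\in\mathcal P_0^{\rm hit}$.

(c) If level $\gamma$ is required only over stationary null laws and $\gamma\rho^n>1$, then some audit has power one against $Q$.

By (a), errors of size $o(1/W)$ leave every audit with power at most $\gamma+o(1)$. By (b), no valid audit has power one against even a single nondegenerate i.i.d. alternative, unless the null is restricted.

**Unknown betting directions.** Under perfect recall, the cost of learning a direction is a regret term that is eventually negligible. Without recall, the cost is permanent.

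**Proposition 3.5 (The cost of learning).** Let $\alpha=1/2$ and $0<\epsilon<1/2$. For $v\in\{-1,1\}^d$, let $Q_v$ be i.i.d., with $\phi$ uniform on $\{1,\dots,d\}$ and $m(j)=\epsilon v_j$. Let $\bar v$ be the mean of $d$ independent fair signs. Then
$$\sup_\tau\min_vQ_v(\tau<\infty)=\min\bigl\{1,\ \gamma\,\mathbb E(1+2\epsilon\bar v)^n\bigr\}\le\gamma\exp(2n^2\epsilon^2/d).$$

With known signs, the factor would be $(1+2\epsilon)^n$. The auditor can estimate the signs consistently, but no valid audit can recover the difference.

**Remark 3.6 (Query access).** The restart audit only needs the centered hits within each block to be martingale differences. An auditor who can call the model can clear its context at the start of each block. The audit is then valid for the claim that the model is ideal at every context length from $0$ to $W$. This gives a practical way around Theorem 3.1.

## 4 Numerical illustrations

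The table gives $\mathrm{Pow}_\infty$ at level $\gamma=0.05$, for i.i.d. continuous data and a constant forecast with coverage $p$. The entries are evaluated from Theorem 3.1 and Proposition 3.4. The sliding-window column is accurate to within $0.001$ for all $W\ge30$. For $p>\alpha$ it uses (2) with hits and misses exchanged.

| $\alpha$ | $p$ | Sliding window | Hit window, $W=30$ | Hit window, $W=90$ | Hit window, $W=365$ |
|---|---|---|---|---|---|
| 0.5 | 0.49 | 0.052 | 0.092 | 0.303 | 1 |
| 0.5 | 0.45 | 0.061 | 0.960 | 1 | 1 |
| 0.9 | 0.91 | 0.056 | 0.070 | 0.137 | 1 |
| 0.9 | 0.80 | 0.112 | 1 | 1 | 1 |
| 0.9 | 0.50 | 0.450 | 1 | 1 | 1 |

Under perfect recall, every entry would equal one.

## 5 Conclusion

The evidence available against a forecaster depends on what it is assumed to remember. With perfect recall, evidence grows exponentially in the sample size. With a window of hits, it stops at $\rho^{W+1}$. With a window of raw data, it stops at an odds ratio.

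The results have three limitations. The error in (3) vanishes only logarithmically in $N$, although the ceilings hold in finite samples. The mixing rates of our least favorable laws deteriorate with the horizon, so a known bound on the mixing rate would exclude them. Finally, Theorem 3.1 uses continuous outcomes and allows null forecasters of unlimited precision. The optimal power under a known mixing rate remains open, as does the sliding-window ceiling for fully observed count data.

## Appendix A Related work

**Merging evidence.** Vovk and Wang (2021) and Wang (2025) show that averaging is essentially the only way to merge arbitrarily dependent e-values. Theorem 2.3(b) is a counterpart for overlapping memories. Its first step is the affine representation of e-variables under linear constraints (see Larsson et al., 2025). The gluing of marginals in part (a) goes back to Vorob'ev (1962) and Derman and Strauch (1966). Choe and Ramdas (2026) combine evidence across information structures, each of which is a filtration. Hellman and Cover (1970) obtain evidence ceilings when the tester has finite memory. Here the tester is unrestricted, and the memory appears in the null.

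**Impossibility results.** Theorem 3.1 is in the tradition of Bahadur and Savage (1956), but its sharp ceiling is larger than the test level. Hiding information in remote digits is an idea of Shah and Peters (2020). We combine it with a one-time pad, so that the information expires. Selection with bounded odds is familiar from sensitivity analysis (Tan, 2006).

**The audits.** The threshold $U/\gamma$ is the randomized Markov inequality of Ramdas and Manole (2023). Our audit for (2) weights bets by durations, which were introduced to backtesting by Christoffersen and Pelletier (2004). The budget $\log N$ also governs importance sampling (Chatterjee and Diaconis, 2018) and maxima of moving averages (Erdős and Rényi, 1970).

## Appendix B Theoretical details

### B.1 Supporting lemmas

We use three classical inequalities.

- *Ville.* A nonnegative supermartingale started at one reaches $x$ with probability at most $1/x$.
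- *Von Bahr and Esseen (1965).* Martingale differences satisfy $\mathbb E|\sum_jD_j|^q\le2\sum_j\mathbb E|D_j|^q$ for $1\le q\le2$.
- *The maximal ergodic inequality.* For a stationary nonnegative sequence with mean one, some running average exceeds $x$ with probability at most $1/x$.

Write $\mathbb E_0$ for expectation over a $\mathrm{Bern}(\alpha)$ hit. Then $\mathrm{kl}(\lambda)=\mathbb E_0[(1+\lambda Z)\log(1+\lambda Z)]$. This function is convex and continuous on $\Lambda_\alpha$, vanishes at zero, and is at most $\log a$. Put $\psi(x)=\log\mathbb E_0e^{xZ}\ge0$.

**Lemma B.1 (One-step moment).** Let $B\sim\mathrm{Bern}(\alpha+m)$, let $\lambda\in\Lambda_\alpha$ satisfy $\lambda m\ge0$, and let $0<s\le1$. Then
$$\mathbb E(1+\lambda Z)^{1+s}\le1+s(1+s)a^s\,\mathrm{kl}(\lambda)+2a\lambda m.$$

*Proof.* For $x\in[0,a]$,
$$x^{1+s}-1-(1+s)(x-1)\le s(1+s)a^s(x\log x-x+1).$$
Indeed, both sides and their first derivatives vanish at $x=1$, and their second derivatives are ordered. Substituting $x=1+\lambda Z$ and applying $\mathbb E_0$ proves the case $m=0$.

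Changing the hit probability by $m$ adds $m(x_1^{1+s}-x_0^{1+s})$, where $x_1,x_0\in[0,a]$ are the multipliers on a hit and a miss. Since $x_1-x_0=\lambda$, the mean value theorem bounds this by $2a\lambda m$. ∎

For an i.i.d. law $Q$, let $Q_*$ be the law of one round and put $u=m/\sigma^2$. The *all-in bet* $\lambda_0$ equals $1/\alpha$, $0$ or $-1/(1-\alpha)$ according as $m$ is positive, zero or negative. It satisfies $uZ\le\lambda_0m$ and $1+\mathbb E_Q[\lambda_0m]=\rho$.

**Lemma B.2 (Tilted null).** Let $\kappa(\phi)\ge0$ be bounded. Let $\pi_*^\kappa$ draw the feature from its $Q$-law reweighted by $(1+\kappa)/(1+\mathbb E_Q\kappa)$, together with an independent $\mathrm{Bern}(\alpha)$ hit. Its i.i.d. extension lies in $\mathcal P_0^{\rm rec}$, and
$$\frac{dQ_*}{d\pi_*^\kappa}=(1+\mathbb E_Q\kappa)\,\frac{1+uZ}{1+\kappa}.\tag{4}$$
For $\kappa=\lambda_0m$, this ratio is at most $\rho$.

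*Proof.* The conditional likelihood ratio of the hit is $1+m/\alpha$ on a hit and $1-m/(1-\alpha)$ on a miss. Both equal $1+uZ$. The last claim follows from $uZ\le\lambda_0m$. ∎

### B.2 Missing proofs

#### Proof of Theorem 2.3

Call finite measures $\mu_1,\dots,\mu_T$ on snapshots *consistent* if the image of $\mu_t$ under $f_t$ is the $S_t$-marginal of $\mu_{t+1}$ for every $t<T$. The snapshot marginals of any measure on records are consistent.

Conversely, a consistent family has a *Markov realization*. Start with mass $|\mu_1|$, and draw $O_t$ given the past from $\mu_t(\cdot\mid S_{t-1})$. By induction, its snapshot marginals are the $\mu_t$.

**(a)** Let $P\in\mathcal P_0(\mathbb H)$, and let $\pi$ be the Markov realization of $(P_t)$. Then
$$\pi(B_t=1\mid O_{<t},\phi_t)=P(B_t=1\mid S_{t-1},\phi_t)=\alpha.$$
Hence $\pi\in\mathcal P_0^{\rm rec}$ and $\pi_t=P_t$. This proves the forward implication.

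For the converse, the measures $c\pi_t-\nu_t$ are nonnegative and consistent. Let $R$ be their Markov realization, and put $P=(\nu+R)/c$. Then $\nu\le cP$ and $P_t=\pi_t$ for all $t$. The null condition at time $t$ involves only $P_t$, and $\pi$ satisfies it. Thus $P\in\mathcal P_0(\mathbb H)$. In both directions, the laws extend beyond $T$ with independent $\mathrm{Bern}(\alpha)$ hits.

**(b)** Sufficiency holds because every null law shares its snapshot marginals with some $\pi\in\mathcal P_0^{\rm rec}$.

For necessity, the null is the nonempty polytope defined by the equations $\mathbb E_P[Z_t\mathbf 1\{S_{t-1}=s,\phi_t=x\}]=0$. Linear programming duality gives real functions $\lambda_t$ such that, on every record,
$$0\le E\le1+\sum_t\lambda_t(S_{t-1},\phi_t)Z_t.$$
Let $w_t(s)$ be the minimum of $\sum_{i>t}\lambda_iZ_i$ over all continuations from $S_t=s$, with $w_T=0$. Then
$$L_t=\lambda_tZ_t+w_t(S_t)-w_{t-1}(S_{t-1})$$
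is a nonnegative function of $\Xi_t$. Add to $L_1$ the constant $1+w_0(S_0)$, which is nonnegative because $E\ge0$. The sum of the $L_t$ is now $1+\sum_t\lambda_tZ_t$. It dominates $E$ and has mean one under every $\pi\in\mathcal P_0^{\rm rec}$.

**(c)** The optimal power is the maximum of $\mathbb E_Q\chi$ over functions $0\le\chi\le1$ with $\mathbb E_P\chi\le\gamma$ at every vertex $P$ of the null polytope. The dual program minimizes $\gamma c+|(Q-cP)_+|$ over $c\ge0$ and null laws $P$. Now use
$$|(Q-cP)_+|=1-\max\{|\nu|:\ 0\le\nu\le Q,\ \nu\le cP\}$$
and part (a). ∎

#### Proof of Theorem 3.1(a)

Fix $T$, a small $\delta>0$ and an integer $k\ge k_0$. Draw $(X,Y)$ from $Q$, put $\bar Y_t=2^{-k}\lceil2^kY_t\rceil$, and let $\bar K_t$ be the rounded context. By regularity, rounding changes neither the forecasts nor the hits.

In each of Steps 1 and 2, we construct outcomes $\tilde Y_t\in2^{-k}\mathbb Z$ with contexts $\tilde K_t$, signals $I_t\in\{0,1\}$, and an event $A$. They have two properties.

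- **(i)** On $\{I_t=1\}$, we have $\Pr(\tilde Y_t\le g_t(\tilde K_t)\mid\tilde K_t,I_t)=\alpha$.
- **(ii)** The event $A$ is independent of $(X,Y)$, and its probability does not depend on $k$. On $A$, we have $I_t=1$ and $\tilde Y_t=\bar Y_t$ for $1-W\le t\le T+1$.

Steps 3 and 4 show that these properties imply $\Pr(A)\,Q(\tau\le T)\le\gamma$.

**Step 1: selection.** Suppose that $\Gamma<\infty$. By the tower property, $\bar p_t=Q(B_t=1\mid\bar K_t)$ obeys the same odds bounds as $p_t$. Define functions $s_t(0),s_t(1)$ of $\bar K_t$ by
$$\frac{s_t(1)}{s_t(0)}=\frac{\alpha(1-\bar p_t)}{(1-\alpha)\bar p_t},\qquad \max\{s_t(0),s_t(1)\}=1.$$
Both are at least $1/\Gamma$.

Let $(U_t)$ be a stationary chain of uniform variables, independent of the data. At each step it is redrawn with probability $\delta$ and otherwise kept. Set $\tilde Y=\bar Y$ and $I_t=\mathbf 1\{U_t\le s_t(B_t)\}$. Given $\bar K_t$ and $I_t=1$, the odds of a hit are
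$$\frac{\bar p_t\,s_t(1)}{(1-\bar p_t)\,s_t(0)}=\frac{\alpha}{1-\alpha}.$$
This proves (i). Property (ii) holds for $A=\{U_t\le1/\Gamma\text{ for }1-W\le t\le T+1\}$, and $\Pr(A)\to1/\Gamma$ as $\delta\to0$.

**Step 2: replacement.** Put $w=a-1$. Take a stationary Markov chain, independent of the data, on the states $\{*,0,1,\dots,W\}$. Its transitions are as follows.

- From $*$, it moves to $0$ with probability $w\delta$, and otherwise stays.
- From $j<W$, it moves to $j+1$.
- From $W$, it moves to $*$ with probability $\delta$, and otherwise to $0$.

The chain is irreducible and aperiodic. State $*$ has stationary probability $1/(1+nw)$, and each other state has $w$ times this probability.

Set $I_t=1$ exactly in the states $*$ and $0$. Outside state $0$, set $\tilde Y_t=\bar Y_t$. In state $0$, set $\tilde Y_t=g_t(\bar K_t)$ with probability $(\alpha a-B_t)/w$, and $\tilde Y_t=g_t(\bar K_t)+1$ otherwise. This is a probability because $1\le\alpha a\le a-1$.

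If $I_t=1$, none of the preceding $W$ states was $0$, so $\tilde K_t=\bar K_t$. Given the original data and $I_t=1$, the hit probability is therefore
$$\frac{1}{1+w}\,B_t+\frac{w}{1+w}\cdot\frac{\alpha a-B_t}{w}=\alpha.$$
This proves (i). Let $A$ be the event that the chain is in state $*$ for $1-W\le t\le T+1$. Then (ii) holds, and $\Pr(A)\to1/(1+nw)$ as $\delta\to0$.

**Step 3: making the signal readable for one round.** Take fair bits $D_t$ and uniform variables $V_t\in[0,1)$, independent of each other and of everything above. With $\oplus$ denoting addition modulo two, define
$$D'_t=D_{t+1-W}\oplus I_{t+1},\qquad R_t=\frac{2D_t+D'_t+V_t}{4},\qquad Y'_t=\tilde Y_t-2^{-k}R_t.$$
The outcome $Y'_t$ carries exactly the information $(\tilde Y_t,D_t,D'_t,V_t)$. Let $K'_t$ be the context built from $(X,Y')$. It determines $I_t=D'_{t-1}\oplus D_{t-W}$.

For $t-W\le s\le t-2$, the bit $D'_s$ is masked by $D_{s+1-W}$. These masks are distinct and lie outside the window. Consequently, $K'_t$ carries exactly the information in $(\tilde K_t,I_t)$ and the vector
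$$(D_{t-W:t-1},\ D'_{t-W:t-2},\ V_{t-W:t-1}),$$
and this vector is independent of the whole process $(X,\tilde Y,I)$.

Define a forecaster from $K'_t$ by two cases.

- If $I_t=1$, issue $g_t(K'_t)=g_t(\tilde K_t)$. This value lies on the grid, so $Y'_t$ and $\tilde Y_t$ give the same hit. By (i), the hit probability given $K'_t$ is $\alpha$.
- If $I_t=0$, issue the conditional $\alpha$-quantile of $Y'_t$ given $K'_t$. The conditional law is atomless because of $V_t$, so the hit probability is again $\alpha$.

The resulting law $P_k$ belongs to $\mathcal P_0^{\rm slide}$.

Under the additional assumptions in (a), $(X,Y')$ is a time-invariant, finite-window function of three independent processes: the data, the auxiliary chain, and i.i.d. noise. Each is stationary and geometrically $\beta$-mixing. Hence $(X,Y')$ is too, and the new forecaster can be taken time-invariant.

**Step 4: the digits cannot be detected.** Restrict attention to rounds $1-W,\dots,T$. Let $\mu$ be the product of the covariate law and Lebesgue measure, and let $f$ be the $\mu$-density of $(X,Y)$. Let $f_k$ be its average in $y$ over dyadic cubes of side $2^{-k}$. Then $f_k\to f$ in $L^1(\mu)$.

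Given $A$, the vector $R_{1-W:T}$ is independent of the data. It has a bounded density $h$ on the unit cube that does not depend on $k$. Thus, given $A$, the pair $(X,Y')$ has density
$$f_k(x,y)\,h(\{-2^ky\}),$$
where braces denote coordinatewise fractional parts. On $A$, every observed forecast is produced by the original maps $g_t$.

Let $\chi(x,y)$ be the probability that the audit rejects by time $T$ when the data are $(x,y)$ and the forecasts come from these maps. Validity gives
$$\gamma\ge P_k(\tau\le T)\ge\Pr(A)\int\chi\,f_k\,h(\{-2^ky\})\,d\mu.$$

For every $F\in L^1(\mu)$, we have $\int F\,h(\{-2^ky\})\,d\mu\to\int F\,d\mu$. Indeed, equality holds for large $k$ when $F$ is constant in $y$ on dyadic cubes of a fixed size. Such functions are dense, and $h$ is bounded.

Apply this to $F=\chi f$ and use $f_k\to f$. We obtain $\gamma\ge\Pr(A)\,Q(\tau\le T)$. Letting $\delta\to0$ and then $T\to\infty$ proves (1). ∎

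#### Proof of Theorem 3.1(b)

Let $p(x)=Q(Y\le g(X)\mid X=x)$, and fix a set $F$ of covariate values on which $p<\alpha$. Call round $t\ge1$ *marked* if $X_t\in F$ and $Y_t\le g(X_t)$. Let $\omega$ be the $Q$-probability that a round is marked.

Let $t^-$ be the last marked round before $t$, or $0$ if there is none. The capped duration $J_t=\min\{n,t-t^-\}$ is a function of $t$ and $K_t$. Define
$$E_T=1-\frac1{(1-\alpha)T}\sum_{t=1}^TJ_t\,\mathbf 1\{X_t\in F,\ \hat q_t=g(X_t)\}\,Z_t.$$
A summand can be positive only at a marked round, and the durations at marked rounds add up to at most $T$. Hence $E_T\ge0$ on every record.

Under the null, the coefficient of $Z_t$ is $K_t$-measurable, so $E_T$ has mean one. Rejecting at time $T$ when $E_T\ge U/\gamma$ therefore has level $\gamma$.

Under $Q$, the summands with $t\ge n$ are bounded, stationary and $W$-dependent. Also, $J_t$ is independent of round $t$ and has mean $\sum_{j=0}^W(1-\omega)^j$. By the law of large numbers,
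$$E_T\to c_F:=1+\frac{\mathbb E_Q[(\alpha-p(X))\mathbf 1_F(X)]}{1-\alpha}\sum_{j=0}^W(1-\omega)^j.$$
The power tends to $\min\{1,\gamma c_F\}$. Taking $F$ to be the whole space gives (2).

For the limit in $W$, the case $\Gamma=1$ is trivial. Otherwise fix $1<\Gamma'<\Gamma$. After exchanging the roles of hits and misses if necessary, the set
$$F=\{x:\ \alpha-p(x)\ge(\Gamma'-1)(1-\alpha)p(x)\}$$
has positive probability. If $\omega>0$, then $c_F\ge1+(\Gamma'-1)(1-(1-\omega)^n)$, which tends to $\Gamma'$. If $\omega=0$, then $c_F\to\infty$. Let $\Gamma'\uparrow\Gamma$ and combine with (1). ∎

#### Proof of Theorem 3.2(b)

Write $\ell=\log N$. If $\eta=1$, the claim holds by taking $C$ large, so assume $\eta<1$. Put
$$g_*=\min\{g,\gamma^{-1/n}-1\},\qquad g'=(1-\eta)g_*,\qquad \lambda'=(1-\eta)\lambda.$$
The target power is $\gamma(1+g_*)^n\le1$, and $ng_*\le1/\gamma$.

**Reduction to a constant gain.** Realize $Q$ by drawing $\phi_t$ given $O_{<t}$ and setting $B_t=\mathbf 1\{V_t\le\alpha+m_t\}$, where $V_t$ is a fresh uniform variable. Define
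$$c_t=\frac{g_*}{\mathbb E_Q[\lambda(\phi_t)m_t\mid O_{<t}]}\in[0,1],\qquad B'_t=\mathbf 1\{V_t\le\alpha+c_tm_t\},$$
with $0/0=0$. Put $e_t=1+\lambda'(\phi_t)(B'_t-\alpha)$.

Because $\lambda(\phi_t)m_t\ge0$, we have $0\le e_t\le1+\lambda'(\phi_t)Z_t$. Given $\mathcal G_{t-1}=\sigma(\phi_i,V_i:i<t)$, the mean of $e_t$ is exactly $1+g'$. The block products $L'_j$ of the $e_t$ therefore satisfy $L'_j\le L_j$. Given the earlier blocks, each has mean $\mu=(1+g')^n$.

**Concentration of the average.** Let $s=\eta/(2(1+\log a))$. Then
$$(1+s)a^s(1-\eta)\le e^{\eta/2}(1-\eta)\le1-\eta/2.$$
Convexity gives $\mathrm{kl}(\lambda')\le(1-\eta)\mathrm{kl}(\lambda)$. By Lemma B.1,
$$\mathbb E[e_t^{1+s}\mid\mathcal G_{t-1}]\le1+s(1-\eta/2)r+2ag'.$$
Iterating over a block yields $\mathbb E(L'_j)^{1+s}\le\exp\{s(1-\eta/2)\ell+2a/\gamma\}$.

Let $\bar L'$ be the average of the $L'_j$. Since $|L'_j-\mu|^{1+s}\le(L'_j)^{1+s}+\mu^{1+s}$, Jensen's inequality and the von Bahr–Esseen inequality give
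$$\mathbb E|\bar L'-\mu|^{1+s}\le4N^{-s}e^{s(1-\eta/2)\ell+2a/\gamma}=4e^{2a/\gamma}e^{-s\eta\ell/2}=\frac{4e^{2a/\gamma}}{\ell}.$$
Hence $\mathbb E|\bar L'-\mu|\le4e^{2a/\gamma}\ell^{-1/2}$.

**Conclusion.** As $\gamma\mu\le1$, the power is at least
$$\mathbb E\min\{1,\gamma\bar L'\}\ge\gamma\mu-\mathbb E|\bar L'-\mu|.$$
Concavity of the logarithm gives $\mu\ge(1+g_*)^{n(1-\eta)}\ge\gamma^\eta(1+g_*)^n$. Therefore $\gamma\mu\ge\gamma(1+g_*)^n-\eta\log(1/\gamma)$. Both error terms are $O(\varepsilon_N)$. ∎

#### Proof of Theorem 3.2(a)

In the definition of $G_Q$, a bet can be replaced by zero wherever $\lambda m<0$. Applying part (b) and taking the supremum over bets proves the lower bound on power.

For the upper bound, write $G=G_Q(r)$ and $\ell=\log N$. We may assume $(1+G)^n<1/\gamma$, so that $nG\le1/\gamma$.

If $\mathbb E_Q\mathrm{kl}(\lambda_0)\le r$, then $1+G=\rho$. Lemma B.2 supplies a perfect-recall null law against which every snapshot has likelihood ratio at most $\rho^n$. Theorem 2.3(a) with $\nu=Q$ gives $\mathrm{Pow}_T(Q)\le\gamma\rho^n$, as required.

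It remains to treat the case
$$r<\mathbb E_Q\mathrm{kl}(\lambda_0)\le\log a.\tag{5}$$

**Step 1: choosing the null.** For $\theta>0$, put $\kappa_\theta=\theta\psi(u/\theta)\ge0$, and define the bet $\lambda_\theta(\phi)$ by
$$1+\lambda_\theta Z=\exp\{(uZ-\kappa_\theta)/\theta\}.$$
This is possible because the right side is a positive function of the two-valued variable $Z$, with $\mathbb E_0$-mean one. Take logarithms, multiply by $1+\lambda_\theta Z$, and apply $\mathbb E_0$. This gives
$$\lambda_\theta m=\kappa_\theta+\theta\,\mathrm{kl}(\lambda_\theta)\ge0.$$

The function $\theta\mapsto\mathbb E_Q\mathrm{kl}(\lambda_\theta)$ is continuous. It tends to $0$ as $\theta\to\infty$ and to $\mathbb E_Q\mathrm{kl}(\lambda_0)$ as $\theta\to0$. By (5), we can choose $\theta$ at which it equals $r$. Write $\kappa=\kappa_\theta$. Since $\lambda_\theta$ meets the budget,
$$\mathbb E_Q\kappa+\theta r=\mathbb E_Q[\lambda_\theta m]\le G,\qquad\text{so}\qquad \theta\le\frac{nG}{\ell}\le\frac1{\gamma\ell}.\tag{6}$$
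Let $\pi$ be the i.i.d. extension of $\pi_*^\kappa$.

**Step 2: bounding the likelihood ratio of one round.** Put $\xi=1+\lambda_\theta Z/(1+\kappa)$. The inequality $1+x\le e^x$ and concavity of $x\mapsto x^{1/(1+\kappa)}$ give
$$\frac{1+uZ}{1+\kappa}\le\exp\Bigl(\frac{uZ-\kappa}{1+\kappa}\Bigr)=(1+\lambda_\theta Z)^{\theta/(1+\kappa)}\le\xi^\theta.\tag{7}$$
Moreover, $\mathbb E_Q\xi\le1+\mathbb E_Q[\lambda_\theta m]\le1+G$. Thus the variables $\zeta_t=\xi_t/(1+G)$ are nonnegative and i.i.d. under $Q$, with mean at most one.

**Step 3: controlling all windows.** A snapshot ending in block $j$ consists of a possibly empty suffix of block $j-1$ and a prefix of block $j$. Let $M_j^-$ and $M_j^+$ be the largest products of the $\zeta_t$ over such suffixes and prefixes, with $M_1^-=1$.

These two maxima are independent. By Ville's inequality, applied backward and forward in time, each is stochastically dominated by the reciprocal of a uniform variable. Hence
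$$Q(M_j^-M_j^+>x)\le\frac{1+\log x}{x}\qquad(x\ge1).$$
Take $x=N\ell^2$, and let $A$ be the event that $M_j^-M_j^+\le x$ for all $j\le N$. A union bound gives $Q(A^c)\le3/\ell$.

By (4), (6) and (7), on $A$ every snapshot satisfies
$$\frac{dQ_t}{d\pi_t}(\Xi_t)\le(1+\mathbb E_Q\kappa)^n\bigl((1+G)^nN\ell^2\bigr)^\theta\le e^{nG}\Bigl(\frac{\ell^2}{\gamma}\Bigr)^{\theta}=:c.$$
Here we used $N^\theta=e^{n\theta r}$.

**Step 4: gluing.** Let $\nu$ be the restriction of $Q$ to $A$. Step 3 shows that $\nu_t\le c\pi_t$ for all $t\le T$. By Theorem 2.3(a), $\nu\le cP$ for some $P\in\mathcal P_0^{\rm hit}$. Therefore
$$\mathrm{Pow}_T(Q)\le\gamma c+3/\ell.$$
By (5), $n>\ell/\log a$, so $nG^2\le(\log a)/(\gamma^2\ell)$. Using $G\le\log(1+G)+G^2/2$ and (6), we obtain
$$c\le(1+G)^n\exp\Bigl\{\frac{\log a}{2\gamma^2\ell}+\frac{\log(\ell^2/\gamma)}{\gamma\ell}\Bigr\}.$$
Since $\gamma(1+G)^n<1$, it follows that $\mathrm{Pow}_T(Q)\le\gamma(1+G)^n+O(\varepsilon_N^2)$. The implied constant depends only on $\alpha$ and $\gamma$. ∎

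#### Proof of Corollary 3.3

Near zero, $\mathrm{kl}(\lambda)\sim\sigma^2\lambda^2/2$ and $\psi(x)\sim\sigma^2x^2/2$. Bets proportional to $h$ give $G_Q(r)\ge(1-o(1))\epsilon\sqrt{2r}/\sigma$ as $r\to0$.

For the reverse inequality, use the variational bound $x\sigma^2\lambda\le\mathrm{kl}(\lambda)+\psi(x)$ with $x=\sqrt{2r}\,h/\sigma$. For every bet within the budget, it gives $\sigma\sqrt{2r}\,\mathbb E[\lambda h]\le(2+o(1))r$. Hence $G_Q(r)\sim\epsilon\sqrt{2r}/\sigma$. This is uniform in $\epsilon$, because $G_Q$ is proportional to $\epsilon$.

Now fix $y>0$ and let $\log N\sim y/(n\epsilon^2)$. Then $N\to\infty$, $r\to0$ and $nG_Q(r)\to\sqrt{2y}/\sigma$. By (3), the optimal power tends to $\min\{1,\gamma e^{\sqrt{2y}/\sigma}\}$. This limit crosses $b$ at $y=\sigma^2\log^2(b/\gamma)/2$. Since $\mathrm{Pow}_T$ is nondecreasing in $T$, the claim follows. ∎

#### Proof of Proposition 3.4

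If $\rho=1$, then $Q$ is a null law and the claims are immediate. Assume $\rho>1$, and let $\pi_*=\pi_*^{\lambda_0m}$. By Lemma B.2,
$$R_*=\frac{\rho\pi_*-Q_*}{\rho-1}$$
is a probability measure.

Consider any process of switches $I_t\in\{0,1\}$ in which every $n$ consecutive switches are i.i.d. $\mathrm{Bern}(1/\rho)$. Given the switches, draw the $O_t$ independently, from $Q_*$ if $I_t=1$ and from $R_*$ otherwise. Every $n$ consecutive records are then i.i.d. with law $\pi_*$. The resulting law $P$ thus lies in $\mathcal P_0^{\rm hit}$.

**(a)** Draw $I_1,\dots,I_n$ independently. For $t>n$, let $I_t=I_{t-n}$ with probability $1-\delta$, and otherwise redraw it. The last $n$ switches form a stationary, irreducible, aperiodic finite chain. Hence $P$ is stationary and geometrically $\beta$-mixing.

The first $T$ switches are all on with probability at least $\rho^{-n}(1-\delta)^T$. Therefore $\gamma\ge\rho^{-n}(1-\delta)^TQ(\tau\le T)$. Let $\delta\to0$ and then $T\to\infty$ to obtain the upper bound.

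For the lower bound, use the restart audit with bet $\lambda_0$. Under $Q$, its block wealths are i.i.d. with mean $\rho^n$. Its power tends to $\min\{1,\gamma\rho^n\}$ as $N\to\infty$.

**(b)** Divide time into epochs $(T_{k-1},T_k]$, with $T_0=0$. Use one independent switch for each pair consisting of an epoch and a residue class modulo $n$. Any $n$ consecutive rounds use distinct switches, so $P$ is a null law for every choice of epochs.

Choose the endpoints inductively, and put $z_k=P(\tau>T_k)$. Since $0<p(\phi)<1$, we have $R_*\ll Q_*$. The law that follows $P$ until $T_{k-1}$ and then draws independently from $Q_*$ is therefore absolutely continuous with respect to $Q$. Under this law, the audit rejects almost surely. Choose $T_k>T_{k-1}$ so that its probability of $\{\tau>T_k\}$ is at most $z_{k-1}/2$.

All $n$ switches of epoch $k$ are on with probability $\rho^{-n}$, independently of the past. Hence $z_k\le(1-\rho^{-n}/2)z_{k-1}$, and $z_k\to0$.

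**(c)** Use the bet $\lambda_0$, and reject after the first block $j$ with $(L_1+\dots+L_j)/j>1/\gamma$. Under a stationary null, $(L_j)$ is stationary with mean one. The maximal ergodic inequality gives level $\gamma$. Under $Q$, the averages converge almost surely to $\rho^n>1/\gamma$. ∎

#### Proof of Proposition 3.5

Let $k_j$ be the number of visits to feature value $j$ in a block. With $v$ uniform and independent of the features, put
$$c=\mathbb E(1+2\epsilon\bar v)^n=\mathbb E\prod_{i=1}^n(1+2\epsilon v_{\phi_i})=\mathbb E\prod_{j=1}^d\frac{(1+2\epsilon)^{k_j}+(1-2\epsilon)^{k_j}}2.$$
Then $c\le\mathbb Ee^{2n\epsilon\bar v}\le e^{2n^2\epsilon^2/d}$.

**Lower bound.** In each block, bet nothing on the first visit to a feature value. On later visits, stake everything on a repetition of the first result. These bets are $\mathcal H_{t-1}$-measurable, so the block wealth has null mean one. It equals
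$$\prod_{j:\,k_j\ge1}2^{k_j-1}\,\mathbf 1\{\text{all hit indicators at value }j\text{ agree}\},$$
and it has mean $c$ under every $Q_v$. Averaging over blocks as in the restart audit gives limiting power $\min\{1,\gamma c\}$ for all $v$.

**Upper bound.** Let $\bar Q$ be the uniform mixture of the $Q_v$, and put $z_i=2B_i-1$. Relative to uniform features and fair hits, $n$ consecutive rounds have $\bar Q$-density
$$\prod_{j=1}^d\frac12\Bigl[\prod_{i:\phi_i=j}(1+2\epsilon z_i)+\prod_{i:\phi_i=j}(1-2\epsilon z_i)\Bigr].$$
Each factor is positive and is a polynomial in the $z_i$ with nonnegative coefficients. The density is therefore at most its value at $z\equiv1$, which is $\mathbb E_v\prod_i(1+2\epsilon v_{\phi_i})$.

Define $\pi$ in three stages. Draw $v$ with probability proportional to $(1+2\epsilon\bar v)^n$. Draw i.i.d. features with probabilities proportional to $1+2\epsilon v_j$. Draw independent fair hits.

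Then $\pi\in\mathcal P_0^{\rm rec}$, and the bound above is $c$ times its density on $n$ consecutive rounds. The shorter initial snapshots are marginals of the first full window. Thus $\bar Q_t\le c\pi_t$ for every $t$. By Theorem 2.3(a), every audit of level $\gamma$ satisfies $\bar Q(\tau\le T)\le\gamma c$ for all $T$. It follows that $\min_vQ_v(\tau<\infty)\le\gamma c$. ∎
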